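# On the Cost of Honest Burn-in Estimation for Log-Concave Data Augmentation Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Roberts showed that the quantile diagnostic of Raftery and Lewis can badly underestimate the burn-in of a Markov chain. We ask how accurate a burn-in estimate can be if it must not underestimate. We consider two-block Gibbs samplers whose blocks are linked by a normal density and whose other factors are log-concave, and methods which see only the sampled states.

Let $n_0$ be the true burn-in and $\Gamma$ the covariance matrix in the chain's central limit theorem. From $N$ iterations we construct an upper confidence bound for $n_0$ which is valid throughout this class, from any starting point. Up to logarithmic factors it is at most $n_0+\|\Gamma\|_F/N$, provided that $N$ exceeds $n_0+\|\Gamma\|_F^{1/2}$ by such factors. The proof uses a transport inequality from a 2026 preprint. Conversely, for every normal target augmented with standard normal noise, no valid method can do better, however it starts and restarts its runs.

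In dimension $d$, in the worst case and up to logarithms, it therefore costs $d^{1/4}$ burn-ins to certify that the iterations spent were enough, and $d^{1/2}$ burn-ins to bound the burn-in accurately.

**Keywords**: Markov chain Monte Carlo; Convergence Diagnosis; Data Augmentation; Log-concavity

## 1 Introduction

Users of Markov chain Monte Carlo (MCMC) usually decide how much output to discard by looking at the output itself, for example with the methods of Raftery and Lewis (1992) or Gelman and Rubin (1992). Brooks and Roberts (1999) showed that the first of these can return a burn-in which is far too short. This raises the question of what a method free from that defect would cost.

Some assumption is needed. Asmussen *et al* (1992), Bhatnagar *et al* (2011) and Smola (2026) give impossibility and hardness results for general chains. On finite state spaces, Hsu *et al* (2019) obtain valid intervals for the mixing time, but from runs long enough to visit every state. Coupling methods, such as that of Biswas *et al* (2019), require access to the inside of the sampler.

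Here we determine the cost, up to logarithmic factors, for a class of log-concave data augmentation samplers and for methods based on output alone. The class includes the probit sampler of Albert and Chib (1993) and the proximal sampler of Lee *et al* (2021). No smoothness, curvature bound or warm start is assumed.

Theorem 3.1 gives an estimator which, with high probability, does not underestimate. Theorem 4.1 shows that the amount by which it overestimates is unavoidable for the proximal sampler at every normal target. Theorem 3.1 relies on a theorem from the preprint of OpenAI (2026), which we state but do not reprove. The lower bounds do not use it.

## 2 The Original Method

Raftery and Lewis record whether a scalar functional lies below one of its quantiles, and fit a two-state Markov chain to the resulting sequence. They report the burn-in of the fitted chain. When several functionals are monitored, the largest value is taken.

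For the independence sampler, Brooks and Roberts prove that the two-state rate approaches the true rate as one cell shrinks to the maximiser of the importance weight. Their examples show underestimation for other partitions, and they leave other samplers open.

We consider probability densities on $\mathbb R^d\times\mathbb R^p$ of the form

$$\Pi(x,y)\propto\exp\{-V(x)-U(y)-\tfrac12|y-Ax|^2\},\qquad A^TA=I, \tag{1}$$

where $V$ and $U$ are convex and may take the value $+\infty$. Any $A$ of full column rank can be brought to this form by a linear change of $x$.

The target is the $x$-marginal $\pi$, which is log-concave by Prékopa's theorem. We write $\Sigma$ for its covariance matrix. Every log-concave density arises as a target by taking $U=0$ and $A=I$, which gives the proximal sampler.

One iteration draws $Y^t\sim\Pi(\cdot\,|X^t)$ and then $X^{t+1}\sim\Pi(\cdot\,|Y^t)$. Fix $X^0=x_0$ and let $\mu_t$ be the law of $X^t$. The burn-in is

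$$n_0=\min\{t:\|\mu_t-\pi\|_{TV}\le 1/4\}.$$

The transition operator $P$ of the $X$-chain is self-adjoint and non-negative on $L^2(\pi)$. Its norm on centred functions is the convergence rate $\rho$. We put

$$\Gamma=\sum_{t\in\mathbb Z}\operatorname{Cov}_\pi(X^0,X^t),$$

and write $\|\cdot\|_F$ for the Frobenius norm.

An *estimator with budget $N$* knows $d$ and $x_0$, and may request $N$ iterations. Each may start from any point, chosen in the light of all earlier output, and uses fresh randomness. The estimator sees the sampled values and returns $\hat n\in[0,\infty]$. This covers single runs, overdispersed runs and adaptive restarts.

We call an estimator *$\epsilon$-honest* if $\mathbb P(\hat n<n_0)\le\epsilon$ for every model (1). Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

## 3 A General Result for Data Augmentation

**Theorem 3.1** *Let $0<\epsilon<1$ and $\ell=\lceil C\log(2dN/\epsilon)\rceil$, with $C$ sufficiently large. There is an $\epsilon$-honest estimator with budget $N$ with the following property. For every model (1) and every $x_0$ such that $N\ge\ell^{13}(n_0+\|\Gamma\|_F^{1/2})$, with probability at least $0.9$,*

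$$\hat n\le \ell^{18}\left(n_0+\frac{\|\Gamma\|_F}{N}\right).$$

The proof occupies the rest of this section.

### 3.1 The estimator

Fix positive integers $s$ and $m$, and put $L=\ell^2$, $t_k=2ks$ and $n=t_{L+1}$.

- A *branch* from $x$ runs $2s$ iterations from $x$ and averages the last $s$ states. Its expectation $M(x)$ is the *forecast* from $x$.
- To *compare* $x$ and $x'$, let $D$ be the average of $m$ branches from $x$ minus the average of $m$ branches from $x'$. Generate an independent copy $D'$. The comparison succeeds if $\langle D,D'\rangle\le s$.
- A *trial* runs two independent chains $X$ and $\tilde X$ from $x_0$ for $n$ iterations, and compares $X^{t_k}$ with $\tilde X^{t_1}$ for $k=1,\dots,L$. It succeeds if every comparison succeeds and

$$|X^{t_1}-X^{t_1-1}|\le e^\ell,\qquad |X^{t_1}-X^{n}|\le e^\ell. \tag{2}$$

- The *test* $(s,m)$ is passed if $\ell^6$ independent trials all succeed. It uses at most $16\ell^8ms$ iterations.

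Let $s^*\ge1$ be the largest power of two not exceeding $N/\ell^{10}$. Perform the test $(s,s^*/s)$ for $s=1,2,4,\dots,s^*$, and return $\hat n=2(L+1)s$ for the smallest $s$ which passes. If there is no such $s$, return $\infty$. The total cost is at most $N$.

Groups of chains sharing a starting point are used by Margossian *et al* (2025), and inner products of independent replicates by Chen and Qin (2010). Averaging each branch over time gives the optimal cost. It also creates the main difficulty, since an average could conceal rapid movement of a chain which has not converged.

### 3.2 Quoted results

If $g=d\mu/d\nu$, write $H(\mu|\nu)=\int\log g\,d\mu$ and $I(\mu|\nu)=\int|\nabla\log g|^2d\mu$. Let $W_2$ be the quadratic Wasserstein distance. A law has *Poincaré constant* $B$ if $\operatorname{Var}f\le B\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$.

A random vector $G$ is *$b$-subgaussian* if $\mathbb E\exp(\langle u,G\rangle^2/b^2)\le2$ for all unit vectors $u$. The least such $b$ is a norm.

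**(A)** A law whose density is $e^{-|x|^2/2}$ times a log-concave function is called *strongly log-concave*. Such a law $\nu$ has Poincaré constant 1 and satisfies

$$2\operatorname{Ent}f\le\mathbb E\frac{|\nabla f|^2}{f},\qquad \mathbb Ee^{f-\mathbb Ef}\le e^{\|f\|_{\rm Lip}^2/2},\qquad W_2^2(\mu,\nu)\le2H(\mu|\nu),$$

where $\operatorname{Ent}f=\mathbb E f\log(f/\mathbb Ef)$ for $f\ge0$. See Bakry *et al* (2014).

**(B)** If $\pi$ is log-concave, $\mu$ and $\gamma$ have finite second moments, and $d\mu/d\pi$ is smooth inside the support of $\pi$, then

$$H(\mu|\pi)\le H(\gamma|\pi)+W_2(\mu,\gamma)\sqrt{I(\mu|\pi)}.$$

This is the HWI inequality of Otto and Villani (2000). For non-smooth $\pi$ see Ambrosio *et al* (2008, Sections 9.4 and 10.4).

**(C)** Suppose that $\gamma$ is log-concave and that every 1-Lipschitz function lies in some interval of length $r$ with $\gamma$-probability at least $2/3$. Then $\gamma$ has Poincaré constant $Cr^2$ (Milman 2009, 2010).

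**(D)** If $\nu$ is a centred, $b$-subgaussian, log-concave density, then $W_2^2(\mu,\nu)\le Cb^2H(\mu|\nu)$ for all $\mu$ with finite second moment. This is the transport corollary of the main theorem of OpenAI (2026), on a conjecture of Bizeul.

### 3.3 Properties of the sampler

Let $K(z,\cdot)$ be either half-step of the sampler. It is strongly log-concave, and is the exponential tilt of a fixed measure by $Az$ or $A^Tz$. Differentiating in $z$ produces a covariance, so (A) gives

$$|\nabla Kf|^2\le\operatorname{Var}_Kf\le K|\nabla f|^2,\qquad \frac{|\nabla Kf|^2}{Kf}\le2\operatorname{Ent}_Kf\le K\frac{|\nabla f|^2}{f}. \tag{3}$$

The third inequality uses the fact that $W_2$ bounds the distance between means. The log-normalising constant of the tilt has Hessian at most $I$, so also

$$H(K(z,\cdot)|K(z',\cdot))\le\tfrac12|z-z'|^2,\qquad W_2(K(z,\cdot),K(z',\cdot))\le|z-z'|. \tag{4}$$

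The next three lemmas adapt standard arguments for diffusions. Related entropy estimates for the proximal sampler are in Chen *et al* (2022). Lemma 3.3(ii) is a non-stationary form of the decomposition of Lyons and Zheng (1988).

**Lemma 3.2** *Let $S=\sum_{j=1}^tc_jX^j$, with $\sum|c_j|\le1$. Then $S$ has Poincaré constant $2t$, and $\mathbb Ee^{f(S)-\mathbb Ef(S)}\le e^{t\|f\|_{\rm Lip}^2}$. Moreover, $\mathbb ES$ is a 1-Lipschitz function of $x_0$.*

**Proof**: List the half-steps as $Z_0=x_0,Z_1,\dots,Z_{2t}$. By approximation we may take $f$ smooth and Lipschitz. Let $F=f(S)$ and $F_j=\mathbb E[F|Z_0,\dots,Z_j]$, and let $\nabla_j$ be the gradient in $Z_j$.

Then $\nabla_jF_j$ is $\mathbb E[\nabla_jF|Z_0,\dots,Z_j]$ plus a term from differentiating the next kernel. By (3), the squared length of this term is at most the conditional mean of $|\nabla_{j+1}F_{j+1}|^2$. Hence

$$\|\nabla_jF_j\|_q\le\sum_{i\ge j}\|\nabla_iF\|_q\le\|\nabla f(S)\|_q,\qquad q=2,\infty,$$

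where $q=\infty$ denotes the supremum norm. Applying (A) to each of the $2t$ martingale increments gives the first two claims. The case $j=0$, with $f$ linear, gives the third. □

Write $H_t=H(\mu_t|\pi)$, $I_t=I(\mu_t|\pi)$ and $\delta_t=H_t-H_{t+1}$. By (4) and convexity of relative entropy, $H_1\le\frac12\int|x-x_0|^2d\pi<\infty$.

**Lemma 3.3** *Let $t\ge1$.*

*(i) $I_{t+1}\le2\delta_t$, and $I_{t+1}\le2d+2\mathbb E|X^{t+1}-X^t|^2$.*

*(ii) We can write $X^{t+1}-X^t=\xi_t-\xi_t'+R_t$, with $\mathbb E|R_t|^2\le2\delta_t$. Any sum $\sum c_t\xi_t$ or $\sum c_t\xi'_t$ of $j$ terms, with constants $|c_t|\le1$, is $C\sqrt j$-subgaussian.*

**Proof**: The chain rule for relative entropy gives

$$\delta_t=\mathbb EH\big(\mathcal L(X^t|Y^t)\,\big|\,\Pi(\cdot|Y^t)\big)+\mathbb EH\big(\mathcal L(Y^t|X^{t+1})\,\big|\,\Pi(\cdot|X^{t+1})\big). \tag{5}$$

(i) Let $f$ be the density of $Y^t$ relative to its stationary law. Then $d\mu_{t+1}/d\pi=Kf$ is a ratio of Laplace transforms, and so is smooth inside the support of $\pi$. By (3), $I_{t+1}$ is at most twice the second term of (5).

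Let $\bar y(x)$ be the mean of $\Pi(\cdot|x)$, which is 1-Lipschitz by (4). We have

$$\nabla\log Kf(x)=A^T\{\mathbb E[Y^t|X^{t+1}=x]-\bar y(x)\}.$$

Jensen's inequality gives $I_{t+1}\le\mathbb E|A^T(Y^t-\bar y(X^{t+1}))|^2$. The second bound follows because $\mathbb E|A^T(Y^t-\bar y(X^t))|^2\le d$.

(ii) Given $Y^t$, couple $X^t$ optimally with $\hat X^t\sim\Pi(\cdot|Y^t)$, using fresh randomness. By (A) and (5), $R_t=\hat X^t-X^t$ satisfies $\mathbb E|R_t|^2\le2\delta_t$.

Let $\bar x(y)$ be the mean of $\Pi(\cdot|y)$, and put $\xi_t=X^{t+1}-\bar x(Y^t)$ and $\xi_t'=\hat X^t-\bar x(Y^t)$. Given $Y^t$ and everything earlier, $\xi_t$ is centred and strongly log-concave. By the Markov property, the same is true of $\xi_t'$ given $Y^t$ and everything later. Now apply the exponential bound in (A) term by term, in the appropriate order. □

**Lemma 3.4** *(i) A log-concave law within total variation distance $1/4$ of $\mu_t$ has Poincaré constant $Ct$.*

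*(ii) We have $\Sigma\preceq Cn_0I$, $\;1-\rho\ge c/n_0$ and $\|\mu_t-\pi\|_{TV}\le Ce^{-ct/n_0}$.*

**Proof**: Part (i) follows from Lemma 3.2, Chebyshev's inequality and (C).

Let $B$ be a Poincaré constant for $\pi$; a finite one exists by (C). For a function $f$ of $y$, (3) gives $\operatorname{Var}(Kf)\le B\{\operatorname{Var}f-\operatorname{Var}(Kf)\}$ at stationarity. Since $P=KK^*$, we obtain $\rho\le B/(1+B)$. As $\mu_1\ll\pi$, it follows that $n_0$ is finite. By (i) we may take $B=Cn_0$, which proves the first two bounds.

Let $E$ be a set with $0<\pi(E)<1/4$, and put $f=P^{n_0}1_E$. Decompose the entropy of $1_E$ under $P^{n_0}(x,\cdot)$ over the $2n_0$ half-steps. By (3), each contributes at least $|\nabla f(x)|^2/2f(x)$. Thus $n_0|\nabla f|^2/f\le f\log(1/f)$, and $\Psi=\sqrt{\log(1/f)}$ is $n_0^{-1/2}$-Lipschitz.

The set $\{f\le4\pi(E)\}$ has $\pi$-measure at least $3/4$, and hence $\mu_{n_0}$-measure at least $1/2$. The concentration of $\Psi$ in Lemma 3.2 therefore gives

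$$\mu_{2n_0}(E)=\int e^{-\Psi^2}d\mu_{n_0}\le C\pi(E)^c.$$

Splitting $d\mu_{2n_0}/d\pi$ at height $a$ gives $\|\mu_{2n_0+t}-\pi\|_{TV}\le\rho^t\sqrt a+Ca^{-c}$. Take $a=e^{(1-\rho)t}$. □

### 3.4 A reference law

The target need not be subgaussian, so we cannot apply (D) to it. We instead use a smoothed version of the $I$-projection of Csiszár (1975). The smoothing lets us accommodate the remainders $R_t$.

**Lemma 3.5** *Let $\pi$ be log-concave and $b>0$. There are constants $H^*,\lambda\ge0$ and a finite convex function $\omega\ge0$ such that $\gamma\propto e^{-\omega}\pi$ has the following properties.*

*(i) $H(\gamma|\pi)\le H^*$.*

*(ii) $W_2^2(\mu,\gamma)\le Cb^2H(\mu|\gamma)$ for all $\mu$ with finite second moment.*

*(iii) If $\mu$ is the law of $G+R$, where $G$ is $b$-subgaussian, and $a=\mathbb E|R|^2/2b^2$, then*

$$H(\mu|\gamma)+\lambda\le H(\mu|\pi)-H^*+a,\qquad \int\omega\,d\mu\le\lambda+a.$$

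**Proof**: Let $\pi_b$ be the law of $X+bZ$, with $X\sim\pi$ and $Z$ an independent standard normal vector. Take a finite $\frac12$-net $\{u_j\}$ of the unit sphere. For $\lambda_j\ge0$, define

$$\phi_j(z)=\exp(\langle u_j,z\rangle^2/9b^2),\qquad \psi=\sum_j\lambda_j(\phi_j-3),\qquad \lambda=\sum_j\lambda_j.$$

The quantity $\log\int e^{-\psi}d\pi_b$ is continuous in $(\lambda_j)$. It tends to infinity with $\lambda$, because $\psi\le-\lambda$ on the ball of radius $b$. Choose $(\lambda_j)$ to minimise it, call the minimum $-H^*$, and let $\nu=e^{H^*-\psi}\pi_b$.

The first-order conditions give $\int\phi_jd\nu\le3$, with equality when $\lambda_j>0$. Hence $H(\nu|\pi_b)=H^*$. Since $\{u_j\}$ is a $\frac12$-net, $\nu$ is $Cb$-subgaussian, and it remains so after centring. It is also log-concave, so (D) applies to it.

Reweight the joint law of $(X,X+bZ)$ by $e^{H^*-\psi(X+bZ)}$. The second marginal becomes $\nu$, and the first becomes

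$$\gamma=e^{H^*-\tilde\psi}\pi,\qquad\tilde\psi(x)=-\log\mathbb Ee^{-\psi(x+bZ)}.$$

By Prékopa's theorem $\tilde\psi$ is convex, and clearly $\tilde\psi\ge-2\lambda$. Put $\omega=\tilde\psi+2\lambda$. Relative entropy decreases on taking marginals, which gives (i).

For (ii), write $\gamma=\nu K$, where $K$ is the conditional law of $X$ given $X+bZ$. After scaling by $b$, this is a half-step of the kind in (4), so it does not increase $W_2$. Extend $\mu$ to a joint law by using the reweighted conditional law of the second variable given the first. Let $\mu'$ be its second marginal and $\mu^z$ its conditional law given the second variable. Then

$$H(\mu|\gamma)=H(\mu'|\nu)+\int H(\mu^z|K(z,\cdot))\,\mu'(dz).$$

By (A), $W_2^2(\mu,\mu'K)$ is at most $2b^2$ times the integral. By (D), $W_2^2(\mu'K,\nu K)\le Cb^2H(\mu'|\nu)$. This proves (ii).

For (iii), take $Z$ independent of $(G,R)$. Shifting $Z$ and applying Jensen's inequality gives

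$$\tilde\psi(G+R)\le\mathbb E_Z\,\psi(G+bZ)+|R|^2/2b^2.$$

The vector $G+bZ$ is $3b$-subgaussian, so $\int\tilde\psi\,d\mu\le a-\lambda$. Both claims follow, since $H(\mu|\gamma)=H(\mu|\pi)-H^*+\int\tilde\psi\,d\mu$. □

### 3.5 A comparison detects different forecasts

The statistic $\langle D,D'\rangle$ is unbiased for $|M(x)-M(x')|^2$. We must exclude the possibility that its mean is carried by very rare events. We do so by iterating the Poincaré inequality, as in Bobkov *et al* (2019).

**Lemma 3.6** *There is an absolute constant $C_0$ such that, if $|M(x)-M(x')|^2>C_0s$, the comparison of $x$ and $x'$ fails with probability at least $1/1800$.*

**Proof**: Write $D=z+\xi$ and $D'=z+\xi'$, with $z=M(x)-M(x')$. By Lemma 3.2 and independence, $\xi$ has Poincaré constant $B=8s$. We claim that $Q=\langle\xi,\xi'\rangle$ satisfies

$$\mathbb P(Q\ge-B)\ge1/900. \tag{6}$$

Choose coordinates in which $S=\operatorname{Cov}\xi$ is diagonal, with entries $\sigma_1^2\ge\dots\ge\sigma_d^2$. Then $\mathbb EQ=0$ and $v=\mathbb EQ^2=\sum\sigma_i^4$. If $v\le B^2$, (6) follows from Cantelli's inequality.

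Suppose that $v>B^2$, and let $\kappa$ be the fourth cumulant tensor of $\xi$. For fixed $i$, put

$$\kappa_i^2=\sum_{j,k,l\ge i}\kappa_{ijkl}^2,\qquad f(\xi)=\sum_{j,k,l\ge i}\kappa_{ijkl}(\xi_j\xi_k\xi_l-3S_{jk}\xi_l).$$

Then $\mathbb E\xi_if=\kappa_i^2$ and $\mathbb E\nabla f=0$. Two applications of the Poincaré inequality give

$$\operatorname{Var}f\le B^2\,\mathbb E\|\nabla^2f\|_F^2\le36B^2\sigma_i^2\kappa_i^2.$$

By Cauchy–Schwarz, $\kappa_i\le6B\sigma_i^2$. By symmetry, $\|\kappa\|_F^2\le4\sum\kappa_i^2\le144B^2v$. Therefore

$$\mathbb EQ^4=\|\mathbb E\xi^{\otimes4}\|_F^2\le(\|\kappa\|_F+3v)^2\le225v^2.$$

Hölder's inequality gives $\mathbb E|Q|\ge\sqrt v/15$, whereas $\mathbb E|Q|=2\mathbb EQ_+\le2\sqrt{v\,\mathbb P(Q>0)}$. This proves (6).

Finally, $\langle D,D'\rangle=|z|^2+\langle z,\xi+\xi'\rangle+Q$. The middle term falls below $-|z|^2/2$ with probability at most $64s/|z|^2$. Take $C_0=64\times1800$. □

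### 3.6 Proof of Theorem 3.1

**Honesty.** There are at most $\ell$ tests, and $\ell e^{-\ell}\le\epsilon$. It is therefore enough to show that $n_0\le n$ whenever the test $(s,m)$ is passed with probability greater than $e^{-\ell}$. In that case a single trial fails with probability at most $\ell^{-5}$. Put $\eta=\ell^{-3}$ and $\Delta_k=H_{t_k}-H_{t_{k+1}}$.

*Step 1: the forecasts stay near one point.* By Lemma 3.6 and conditioning on $\tilde X^{t_1}$, there is a fixed point $w$ such that

$$\mathbb P\big(|M(X^{t_k})-w|^2>C_0s\text{ for some }k\le L\big)\le C\ell^{-5}.$$

Take $w$ as the origin. The variable $F_k=(|M(X^{t_k})|-\sqrt{C_0s})_+$ is a 1-Lipschitz function of $X^{t_k}$. It and its gradient vanish outside an event of probability $C\ell^{-5}$. By Lemma 3.2,

$$\mathbb EF_k^2\le2\operatorname{Var}F_k\le Cn\ell^{-5}\le Cs\eta.$$

*Step 2: concealed movement costs entropy.* Let $\bar X_k$ be the average of $X^j$ over $t_k+s<j\le t_{k+1}$. For $t_k<t\le t_{k+1}$, write

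$$X^t=(X^t-\bar X_k)+(\bar X_k-M(X^{t_k}))+M(X^{t_k}).$$

The first term combines at most $2s$ increments with coefficients in $[-1,1]$. By Lemma 3.3(ii), it is a $C\sqrt s$-subgaussian vector plus a remainder of mean square at most $4s\Delta_k$. The second term is $C\sqrt s$-subgaussian, by Lemma 3.2 applied from $X^{t_k}$. The third is a vector of length at most $\sqrt{C_0s}$ plus one of length $F_k$. Thus, with $b=C\sqrt s$,

$$X^t=G+R,\qquad G\text{ is }b\text{-subgaussian},\qquad\mathbb E|R|^2\le Cs(\Delta_k+\eta). \tag{7}$$

*Step 3: some block loses little entropy.* Apply Lemma 3.5 with this $b$, and put $h_k=H_{t_k}-H^*$. By Lemma 3.3(i), each block $(t_k,t_{k+1}]$ contains a time $t$ with $I_t\le\Delta_k/s$. For this $t$, (7) and Lemma 3.5(iii) give

$$0\le H(\mu_t|\gamma)+\lambda\le h_{k+1}+C(\Delta_k+\eta).$$

On the other hand, (B) and Lemma 3.5(i) and (ii) give

$$h_{k+1}\le H_t-H(\gamma|\pi)\le C\sqrt{\Delta_kH(\mu_t|\gamma)}\le\tfrac12H(\mu_t|\gamma)+C\Delta_k.$$

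Combining these with the bound on $\int\omega\,d\mu_t$, we obtain, for an absolute constant $C_1\ge1$,

$$|h_{k+1}|+H(\mu_t|\gamma)+\int\omega\,d\mu_t\le C_1(\Delta_k+\eta). \tag{8}$$

We also need a crude bound. The inequalities (2) hold with probability at least $1/2$, and each difference in (2) has total variance at most $8dn\le e^\ell$. Both differences therefore have mean square at most $Ce^{2\ell}$. By (B) and the second bound of Lemma 3.3(i),

$$\sum_{k\le L}\Delta_k=H_{t_1}-H_n\le W_2(\mu_{t_1},\mu_n)\sqrt{I_{t_1}}\le Ce^{2\ell}.$$

By (8), it follows that $|h_k|\le Ce^{2\ell}$ for $2\le k\le L+1$.

Suppose that $\Delta_k>\eta$ for all $k\le L$. Then $|h_{k+1}|\le2C_1(h_k-h_{k+1})$. With $q=2C_1/(1+2C_1)$, this gives $h_{k+1}\le qh_k$ when $h_{k+1}\ge0$, and $|h_k|\le q|h_{k+1}|$ when $h_k\le0$. As $(h_k)$ is non-increasing,

$$|h_k|\le Ce^{2\ell}q^{\min(k-2,\,L+1-k)}.$$

Since $L=\ell^2$, this forces $\Delta_{\lfloor L/2\rfloor}<\eta$, a contradiction. Hence some $\Delta_k\le\eta$, and there is a time $t\le n$ with

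$$sI_t+H(\mu_t|\gamma)+\int\omega\,d\mu_t\le C\eta. \tag{9}$$

*Step 4: from the reference law to the target.* For $0\le\theta\le1$, define probability laws $\gamma_\theta\propto e^{-\theta\omega}\pi$ and $\nu_\theta\propto e^{-\theta\omega}\mu_t$. By (9), $\nu_\theta\le\mu_t/(1-C\eta)$. Consequently $\|\nu_\theta-\mu_t\|_{TV}\le C\eta$ and $I(\nu_\theta|\gamma_\theta)\le2I_t$.

Let $e(\theta)=\|\gamma_\theta-\mu_t\|_{TV}$. If $e(\theta)\le1/4$, then Lemma 3.4(i) applies to the log-concave law $\gamma_\theta$, and

$$\|\nu_\theta-\gamma_\theta\|_{TV}^2\le\operatorname{Var}_{\gamma_\theta}\sqrt{d\nu_\theta/d\gamma_\theta}\le CnI_t\le CL\eta=C/\ell.$$

Thus $e(\theta)\le1/4$ implies $e(\theta)\le1/8$. The function $e$ is continuous, and $e(1)\le1/8$ by (9) and Pinsker's inequality. Hence $e(0)\le1/8$. Since $\gamma_0=\pi$, we conclude that $n_0\le t\le n$.

**Accuracy.** Let $s$ be the smallest power of two with

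$$s\ge\max(\ell^2n_0,\ \ell^5\|\Gamma\|_F/s^*).$$

The assumption on $N$ ensures that $s\le s^*$. Also $2(L+1)s\le\ell^{18}(n_0+\|\Gamma\|_F/N)$. It remains to show that this test, for which $ms^2\ge\ell^5\|\Gamma\|_F$, is passed with probability at least $0.9$.

By Lemma 3.4(ii), $\rho^s\le e^{-c\ell^2}$ and $\operatorname{tr}\Sigma\le CdN\le e^\ell$. By the same lemma, we may treat both chains in a trial as stationary from time $s$, with error at most $e^{-c\ell^2}$. Then (2) fails with probability at most $Ce^{-\ell}$.

Now take the mean of $\pi$ as the origin. Let $T(x)$ be the second moment matrix of $s^{-1}\sum_{j=1}^sX^j$ for a chain started at $x$. The covariance matrix of a branch from $x$ is at most $P^sT(x)$. Since $P$ is non-negative, $\int T\,d\pi\preceq\Gamma/s$. By log-concavity,

$$\int\|T\|_F^2\,d\pi\le\int|x|^4d\pi\le C(\operatorname{tr}\Sigma)^2.$$

It follows that

$$\int\|P^sT\|_F^2\,d\pi\le\|\Gamma\|_F^2/s^2+e^{-c\ell^2},\qquad\int|M|^2d\pi\le e^{-c\ell^2}.$$

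Given the two states being compared, and in the notation of Lemma 3.6, $\langle D,D'\rangle$ has mean $|z|^2$ and variance at most $16s|z|^2+\|S\|_F^2$. Here $S\preceq\{P^sT(x)+P^sT(x')\}/m$. By the inequalities of Markov and Chebyshev, a comparison fails with probability at most

$$\frac{C\|\Gamma\|_F^2}{m^2s^4}+e^{-c\ell^2}\le C\ell^{-10}.$$

There are $\ell^8$ comparisons and $\ell^6$ trials, so the test fails with probability at most $C\ell^{-2}\le0.1$. □

By Lemma 3.4, $\Gamma\preceq2\Sigma/(1-\rho)\preceq Cn_0^2I$, and so $\|\Gamma\|_F\le C\sqrt d\,n_0^2$. Thus, for every model (1) and with probability at least $0.9$:

- a budget $N\ge\ell^{19}d^{1/4}n_0$ gives $\hat n\le N$;
- a budget $N\ge\ell^{14}d^{1/2}n_0$ gives $\hat n\le\ell^{19}n_0$.

## 4 Examples

### 4.1 A Normal Example

Take $U=0$, $A=I$ and $\pi=N(0,\Sigma)$, where without loss of generality $\Sigma=\operatorname{diag}(\lambda_i)$. Given $Y^t=y$, the next state is $N(Sy,S)$ with $S=\Sigma(I+\Sigma)^{-1}$. The coordinates are independent autoregressions, and $\Gamma=\operatorname{diag}\{\lambda_i(1+2\lambda_i)\}$.

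**Theorem 4.1** *In this model, for every $\Sigma$, every $x_0$, every $0<\delta\le1$ and every $\epsilon$-honest estimator with budget $N$,*

$$\mathbb P\left(\hat n\ge\max\left\{n_0,\ \frac{\delta^2\|\Gamma\|_F}{128N}\right\}\right)\ge1-2\epsilon-\delta.$$

**Proof**: We hide a long flat valley in a random direction, and use the second moment method (Ingster and Suslina 2003). Put $g_i=\lambda_i(1+\lambda_i)$, so that $|g|\ge\|\Gamma\|_F/2$. Let $R^2=\delta^2|g|/N$, and let $z_i=\pm Rg_i/|g|$ with independent fair signs. Let $\pi_z$ be the law of $X+Tz$, where $X\sim\pi$ and $T$ is independent and uniform on $[-1,1]$. This law is log-concave, so its proximal sampler is of the form (1).

Under $\pi_z$, the projection on the unit vector $z/R$ has density at most $1/2R$. By Lemma 3.2, the same projection of the chain at time $t$ lies in an interval of length $4\sqrt t$ with probability at least $1/2$. The total variation distance at time $t$ is therefore at least $1/2-2\sqrt t/R$. So the burn-in for $\pi_z$ is at least $R^2/64$.

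Under $\pi_z$, the law of the next state given $y$ is a mixture, over $T\in[-1,1]$, of the laws $N(Sy+T(I-S)z,\,S)$. Let $\Lambda_z$ be its density relative to $N(Sy,S)$. Put $v=S^{-1/2}(I-S)z$, so that $v_i=z_i/\sqrt{g_i}$, and let $z'$ and $v'$ be independent copies.

The likelihood ratios of two mixture components have inner product $e^{TT'\langle v,v'\rangle}$ under $N(Sy,S)$. Hence, for every $y$,

$$\int\Lambda_z\Lambda_{z'}\,dN(Sy,S)\le e^{|\langle v,v'\rangle|}.$$

The rule for choosing starting points, and the law of $Y$ given the starting point, are the same in all these models. We may therefore apply this bound conditionally to each of the $N$ iterations. Let $\mathbb P_0$ be the law of the whole output under $\pi$, and $\mathbb P_1$ its law under $\pi_z$ averaged over $z$. Then

$$\chi^2(\mathbb P_1|\mathbb P_0)\le\mathbb Ee^{|\zeta|}-1,\qquad\zeta=N\langle v,v'\rangle.$$

Here $\zeta$ is a weighted sum of independent fair signs, with standard deviation $NR^2/|g|=\delta^2\le1$. Thus

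$$\mathbb Ee^{|\zeta|}-1\le\mathbb E|\zeta|e^{|\zeta|}\le\delta^2\sqrt{2e^2}\le4\delta^2,$$

and $\|\mathbb P_1-\mathbb P_0\|_{TV}\le\delta$. Honesty gives $\mathbb P_1(\hat n<R^2/64)\le\epsilon$ and $\mathbb P_0(\hat n<n_0)\le\epsilon$. The result follows. □

Thus Theorem 3.1 is sharp, up to logarithmic factors, for each $\Sigma$ separately. For $\Sigma=I$ and $x_0=0$ we have $\mu_t=N(0,(1-4^{-t})I)$, so that $n_0\le C\log 2d$, while $\|\Gamma\|_F=3\sqrt d$. With $\epsilon=\delta=0.1$, obtaining $\hat n\le N$ with probability $0.9$ requires $N\ge cd^{1/4}$. Obtaining $\hat n\le k$ requires $N\ge c\sqrt d/k$. Neither exponent at the end of Section 3 can therefore be reduced.

For a single run there is a stronger obstruction, which affects the estimation of even one quantile.

**Proposition 4.2** *Let $\mathbb Q_a$ be the law of a single run of $N$ iterations of the proximal sampler from $x_0=0$, with target $N(0,I+auu^T)$, averaged over a uniform unit vector $u$. For every $a\ge0$, $\|\mathbb Q_a-\mathbb Q_0\|_{TV}\le CN^2/\sqrt d$.*

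**Proof**: We may assume that $N\le d/4$. The output is equivalent to the $2N\times d$ matrix $E$ with rows $Y^t-X^t$ and $\sqrt2(X^{t+1}-Y^t/2)$. Its law is invariant under rotations of $\mathbb R^d$, so it suffices to compare the laws of $EE^T$.

For every $a$ we have $EE^T=W+vv^T$, where $W$ is standard Wishart on $d-1$ degrees of freedom, and $v=Eu$ is independent of $W$. The projections of $X^t$ and $Y^t$ on $u$ are centred with variance at most $2N$, so $\mathbb E|v|^2\le CN^2$.

Condition on $v$ and rotate it onto the first axis. The Schur complement $1/(W^{-1})_{11}$ is $\chi^2_{d-2N}$, and is independent of the entries of $W$ other than $W_{11}$. Adding $vv^T$ shifts it by $|v|^2$. Its density is unimodal and at most $C/\sqrt d$, so the law changes by at most $C|v|^2/\sqrt d$. Average over $v$ and use the triangle inequality. □

As $a\to\infty$, the $0.025$ quantile of the first coordinate tends to $-\infty$. Consider a lower confidence limit for this quantile, computed from such a run and valid at level $1-\epsilon$ for all normal targets. For the standard normal target it must equal $-\infty$ with probability at least $1-\epsilon-CN^2/\sqrt d$.

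### 4.2 A Probit Example

In probit regression we observe the signs of $y\sim N(B\beta,I)$. Suppose that $B$ has full column rank, the prior on $\beta$ is log-concave (possibly flat), and the posterior is proper. Put $x=(B^TB)^{1/2}\beta$ and $A=B(B^TB)^{-1/2}$. Let $U$ be zero on the orthant of observed signs and infinite elsewhere.

The sampler of Albert and Chib (1993) is then of the form (1). Theorem 3.1 gives it an honest burn-in estimate for every such design, data set and starting value. The number of observations enters the guarantee only through $n_0$ and $\Gamma$.

## 5 Discussion

The underestimation found by Brooks and Roberts is not peculiar to two-state reductions. In high enough dimension, any output-based method with a fixed budget must either greatly overestimate the burn-in for the standard normal target, or underestimate it for some log-concave target. Overdispersed starting points do not prevent this.

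The results also show what should replace the practice of taking the largest estimate. In the normal example with all $\lambda_i\ge1$, the relaxation times of the principal components are $\tau_i=1+\lambda_i$. Then $\|\Gamma\|_F^{1/2}$ is of order $(\sum\tau_i^4)^{1/4}$. The largest $\tau_i$ governs the rate of convergence, but this fourth-power norm governs the work needed to verify convergence.

By Lemma 3.4, the event $\hat n\ge n_0$ implies $\rho\le1-c/\hat n$ and $\|\mu_t-\pi\|_{TV}\le Ce^{-ct/\hat n}$. Our estimator therefore also gives an upper confidence bound for the convergence rate, and a valid burn-in for every functional at any accuracy.

The powers of $\ell$ have not been optimised, and the estimator is not proposed for routine use in its present form. The matching lower bound is proved only at normal targets. It does not cover methods which evaluate the density or control the sampler's random numbers. Finally, our estimator uses restarts, and we do not know whether a single run can attain the exponent $1/4$ throughout the class (1).
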